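# The max-flow min-cut property and the structure of 1-resistant sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subset of $\{0,1\}^n$ is *1-resistant* if it has no $P_3,S_3$ minor, even after any one point is added to it. The cuboids of these sets are ideal clutters, and infinitely many of them are minimally non-packing. We prove an exact structure theorem for 1-resistant sets: each component of the complement is a product of a point, some induced cycles, and the set of sink-free orientations of a graph whose edges have been replaced by induced paths. We use it to list all non-polar 1-resistant sets. It follows that the cuboid of a 1-resistant set has the max-flow min-cut property if and only if the set has no $R_{k,1}$ or $R_5$ restriction, and that no other 1-resistant set has a minimally non-packing cuboid.

## 1 Introduction

Let $n\ge1$ and $S\subseteq\{0,1\}^n$. The *cuboid* of $S$ is the clutter $\mathrm{cuboid}(S)$ on $[2n]$ whose members have incidence vectors $(z_1,1-z_1,\dots,z_n,1-z_n)$, $z\in S$ [3, 5]. A clutter with incidence matrix $A$ and a nonnegative integral vector $w$ give the dual linear programs

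$$(P)\ \ \min\{w^\top x: Ax\ge\mathbf 1,\ x\ge \mathbf 0\},\qquad (D)\ \ \max\{\mathbf 1^\top y: A^\top y\le w,\ y\ge\mathbf 0\}.$$

The clutter is *ideal* if $(P)$ always has an integral optimum, and has the *max-flow min-cut property* if $(D)$ always has one. The second property implies the first. The clutter *packs* if both programs have integral optima for $w=\mathbf 1$. It is *minimally non-packing* if it does not pack but all its proper minors do.

Points of $S$ are *feasible*, and points of $\overline S:=\{0,1\}^n-S$ are *infeasible*. Adjacency always refers to the hypercube graph, and an *infeasible component* is a component of the subgraph induced on $\overline S$. To *twist* a coordinate is to exchange its values 0 and 1. Two sets are *isomorphic* if they differ by twisting and relabeling coordinates. A *restriction* of $S$ is obtained by fixing the values of some coordinates and dropping them. A *projection* drops coordinates without fixing them, and a *minor* combines the two operations. Restrictions and minors are taken up to isomorphism.

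Let $P_3:=\{110,101,011\}$ and $S_3:=P_3\cup\{111\}$. The set $S$ is *1-resistant* if $S\cup X$ has no $P_3,S_3$ minor whenever $|X|\le1$. Abdi, Cornuéjols and Lee [4] proved that the cuboid of such a set is ideal. The max-flow min-cut property can fail. Let

$$A_k:=\{\mathbf 0,\mathbf 1\}\subseteq\{0,1\}^k,\qquad C_8:=\{0000,1000,1010,1011,1111,0111,0101,0100\},$$

$$R_{k,1}:=(A_{k+1}\times\{0\})\cup(\overline{A_{k+1}}\times\{1\})\quad(k\ge1),\qquad R_5:=(C_8\times\{0\})\cup(\overline{C_8}\times\{1\}).$$

The sets $R_{k,1}$ and $R_5$ are 1-resistant and have minimally non-packing cuboids (see [3, 4, 5, 7]).

Two problems were left open in [4]: to describe the structure of 1-resistant sets, and to find all those with a minimally non-packing cuboid. Abdi and Cornuéjols expected the second problem to require the first [2, §1.2], and they solved both for two subclasses [1, 2]. We solve both for all 1-resistant sets.

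**Theorem 1.1.** *Let $S$ be a 1-resistant set. Then $\mathrm{cuboid}(S)$ has the max-flow min-cut property if and only if $S$ has none of $\{R_{k,1}:k\ge1\}\cup\{R_5\}$ as a restriction. Moreover, if $\mathrm{cuboid}(S)$ is minimally non-packing, then $S$ is isomorphic to one of these sets.*

The structure theorem needs some definitions. The *direction* of a hypercube edge is the coordinate it changes. A *snake* is an induced path with at least one edge in a hypercube. A *coil* is an induced cycle of length at least six in a hypercube. Both are required to use every direction of their hypercube, and both are identified with their vertex sets.

Our graphs may have loops and parallel edges. Every edge has two *ends*, and an end is either attached to a vertex or *loose*. The degree of a vertex is the number of ends attached to it.

Let $H$ be a finite graph, possibly without vertices, in which every vertex has degree at least three. For each edge $e$, choose a snake $P_e\subseteq\{0,1\}^{J_e}$ and match its two endpoints with the two ends of $e$. The coordinate sets $J_e$ are pairwise disjoint, and the snake of a loop must have at least two edges. At a point $x=(x_e)$ of $\prod_eP_e$, the edge $e$ *serves* the vertex $v$ if $x_e$ is an endpoint of $P_e$ matched with an end attached to $v$. Define

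$$\Sigma(H,P):=\Big\{x\in\prod_eP_e:\ \text{every vertex of $H$ is served by some edge}\Big\}.$$

If each snake is a single edge, this is the set of sink-free orientations of $H$. A set is *standard* if it is isomorphic to

$$\{\mathbf 0\}\times Z_1\times\dots\times Z_a\times\Sigma(H,P),$$

where $a\ge0$, the $Z_i$ are coils, and the first and last factors may have dimension zero.

**Theorem 1.2.** *A set $S\subseteq\{0,1\}^n$ is 1-resistant if and only if each of its infeasible components is standard.*

For example, a sub-hypercube is standard, with $H$ having no vertices. For $k\ge3$, the set $\overline{A_k}$ is standard, with $H$ consisting of $k$ parallel edges between two vertices. Both $C_8$ and $\overline{C_8}$ are coils. The theorem places no condition on the components beyond being standard and pairwise non-adjacent. In particular, every snake and every coil occurs.

The *antipode* of $x$ is $x^*:=\mathbf 1-x$. A set is *polar* if it contains a pair of antipodal points or lies in a facet $\{x:x_i=a\}$ of the hypercube [3]. The cuboid of a non-polar set does not pack, since it has neither two disjoint members nor an element common to all members. The link between Theorems 1.1 and 1.2 is the following classification, where $|y|$ is the number of ones in $y$.

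**Theorem 1.3.** *A set is 1-resistant and non-polar if and only if it is isomorphic to*

$$\Big\{(x^1,\dots,x^r,y,z)\in\prod_{i=1}^r\{0,1\}^{k_i}\times\{0,1\}^\ell\times\{0,1\}^m:\ \ |\{i:x^i\in T_i\}|+|y|\text{ is odd}\Big\},$$

*where $r,m\ge0$, $\ell$ is odd, $(r,\ell)\ne(0,1)$, and each $T_i\subseteq\{0,1\}^{k_i}$ is either $C_8$ or $A_{k_i}$ with $k_i\ge3$. In particular, a non-polar 1-resistant subset of $\{0,1\}^n$ has exactly $2^{n-1}$ points.*

### 1.1 Exits and walls

An *exit* at an infeasible point is a minimal set of coordinates whose flipping leads to a feasible point. A set is 1-resistant precisely when the exits at each infeasible point are pairwise disjoint (§2). The sets of out-edges of the vertices of an oriented graph are also pairwise disjoint, and this is why standard sets work (§3).

For the converse (§4), we must recover a graph from an infeasible component. We pass to the universal cover of the component. The edges of the graph are the *walls*, which are classes of parallel edges of the cover. Its vertices are the connected regions on which an exit has at least two elements. A counting argument then shows that two walls can have the same direction only if they lie in the same chain of degree-two vertices. These chains become the snakes and coils. We prove Theorem 1.3 in §5 and §6, and Theorem 1.1 in §7.

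### 1.2 Related notions and work

The closest work is [1, 2, 4]. In [1] the structure is determined for *2-resistant* sets, where two points may be added. In [2] it is determined for *$\pm1$-resistant* sets, where one point may be added or removed. Both are subclasses of the 1-resistant sets. In §7 we recover the result of [2] that the cuboid of a $\pm1$-resistant set has the max-flow min-cut property.

In [4], the minimally non-packing cuboids of 1-resistant sets are characterized in the densest case. The disjointness criterion of §2 comes from that paper. So does the idea, used in §6, of propagating a longest straight infeasible path. There it is applied when the path has length less than $n$. Theorem 1.2 lets us handle paths of length $n$ as well, and to describe all non-polar sets rather than only the minimal ones.

Disjointness of exits says that the vertex links of the infeasible cubical complex are complete intersections. Simplicial complexes with such links were classified by Terai and Yoshida [12], and Theorem 1.2 is a counterpart of their result for induced subcomplexes of the hypercube. Deza, Dutour and Shtogrin [8] studied closed simplicial and cubical complexes under a related condition on links. Walls in cube complexes are due to Sageev [11], and snakes and coils go back to Kautz [9]. Single-edge reversals of sink-free orientations were studied by Bubley and Dyer [6]. Lemma 3.2 is a version of the known connectivity of these moves.

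## 2 Exits

For $I\subseteq[n]$, write $x\triangle I$ for the point obtained from $x$ by flipping the coordinates in $I$, and write $x\triangle i$ for $x\triangle\{i\}$. Thus the exits at $x\in\overline S$ are the minimal sets $I$ with $x\triangle I\in S$. A set is *fragile* if it is isomorphic to some $F$ with $\{101,011\}\subseteq F\subseteq\{101,011,110,111\}$.

**Theorem 2.1** ([4]; see [2, Theorem 2.2]). *A set is 1-resistant if and only if it has no fragile minor.*

We include a proof of the following reformulation for completeness.

**Lemma 2.2** ([4]). *A set is 1-resistant if and only if the exits at each infeasible point are pairwise disjoint.*

*Proof.* The exits at $x$ form a clutter. Restricting coordinate $i$ to the value $x_i$ deletes $i$ from this clutter, and projecting away $i$ contracts it. A subset of $\{0,1\}^3$ is fragile exactly when it has exits $\{a,c\},\{b,c\}$ at some point. Having pairwise disjoint members is preserved under clutter minors. It therefore suffices to show that a minor-minimal clutter with two intersecting members $C\ne D$ has ground set $\{a,b,c\}$, with $C=\{a,c\}$ and $D=\{b,c\}$.

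By minimality, the union of any two intersecting members is the ground set. Also $|C\cap D|=1$, since otherwise we could contract a common element. Suppose $|C-D|\ge2$, and take $e\in C-D$. After contracting $e$, the set $C-e$ is a member, so by minimality $D$ is not. Hence some member $B\ni e$ satisfies $B-e\subsetneq D$. As $B\ne\{e\}$, the members $B$ and $D$ intersect, yet their union is not the ground set. So $|C-D|=1$, and likewise $|D-C|=1$. □

**Lemma 2.3.** *Let $S$ be 1-resistant, and let $x$ and $x'=x\triangle j$ be infeasible. There is a unique bijection $C\mapsto C'$ from the exits at $x$ to the exits at $x'$ such that $C-j=C'-j$. It satisfies $j\notin C\cap C'$. Composing these bijections around an infeasible 2-face gives the identity.*

*Proof.* The families $\{I-j:x\triangle I\in S\}$ and $\{I-j:x'\triangle I\in S\}$ are equal. As $C$ ranges over the exits at $x$, the sets $C-j$ are nonempty and pairwise disjoint, so they are the minimal sets of this family. The same holds at $x'$, which gives the bijection. If $j\in C\cap C'$, then $x'\triangle(C'-j)=x\triangle C\in S$, contradicting the minimality of $C'$.

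At a corner of an infeasible 2-face with directions $i,j$, the sets $C-\{i,j\}$ are nonempty and pairwise disjoint. They are preserved by all four bijections, which proves the last statement. □

## 3 Standard sets

The snakes and coils of a standard set are its *strands*. We write $P_e\subseteq\{0,1\}^{J_e}$ for a strand of either kind, and $x_e$ for the projection of a point $x$ to $J_e$. A point of a strand is *interior* if it has two neighbors in the strand. If $x_e$ is interior, then moving it one step along $P_e$ keeps $x$ in the standard set.

**Lemma 3.1.** *If $K$ is standard and $x\in K$, then the minimal sets $I$ with $x\triangle I\notin K$ are pairwise disjoint.*

*Proof.* Consider the following sets:

- $\{j\}$, where $j$ is a constant coordinate of $K$, or a direction leading from some $x_e$ out of $P_e$;
- the two directions of $P_e$ at $x_e$, whenever $x_e$ is interior;
- for each vertex $v$ of $H$, the set of directions of $P_e$ at $x_e$, taken over all edges $e$ serving $v$.

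They are nonempty and pairwise disjoint. Flipping any one of them leaves $K$. For the second kind this holds because no strand contains a 4-cycle. For the third kind it holds because the snake of a loop has at least two edges.

If $I$ contains none of these sets, then flipping $I$ moves each $x_e$ at most one step along its strand, and for each vertex it leaves a serving edge in place. So $x\triangle I\in K$. □

An *orientation* of a graph designates one end of each edge as its tail and the other as its head. It is *sink-free* if every vertex has an out-edge. An edge is *reversible* if its tail is loose or is a vertex with another out-edge. If $f_1,\dots,f_r$ is a directed trail and $f_1$ is reversible, then $f_1,\dots,f_r$ can be reversed in this order, each being reversible at its turn.

**Lemma 3.2.** *Every standard set is connected.*

*Proof.* It suffices to consider $\Sigma(H,P)$. From any point we can slide each interior $x_e$ to an endpoint. The resulting points are the sink-free orientations of $H$, the tail of $e$ being the end matched with $x_e$. A reversible edge can be reversed by sliding along its snake within $\Sigma(H,P)$.

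Let $O,O'$ be sink-free orientations that differ on a set $D\neq\emptyset$ of edges. We show how to move from $O$ so as to shrink $D$. We may assume that no edge of $D$ is reversible in $O$. Then each edge of $D$ is the only out-edge of its tail $v$, so any out-edge of $v$ in $O'$ is an edge of $D$ entering $v$ in $O$. Tracing backwards, we find a directed cycle $\Gamma\subseteq D$ of $O$.

Let $T$ be the set of vertices from which $\Gamma$ can be reached in $O$. Suppose no edge with head in $T$ is reversible. Then all such edges have their tails in $T$, and each vertex of $T$ has exactly one out-edge. The degrees in $T$ then sum to at most $2|T|$, which is impossible.

So there is a shortest directed trail $f_1,\dots,f_r$ that starts with a reversible edge and ends on $\Gamma$. It uses no edge of $\Gamma$. Reverse $f_1,\dots,f_r$, then the edges of $\Gamma$ in order, and then $f_r,\dots,f_1$. Each edge is reversible at its turn, and the net effect is to reverse $\Gamma$. □

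## 4 Walls and proof of Theorem 1.2

Let $S$ be 1-resistant and let $K$ be an infeasible component. View $K$ as a square complex, whose cells are the vertices, edges and 2-faces of the hypercube contained in $K$. Let $\pi:M\to K$ be its universal cover. We call the vertices of $M$ *states* and its edges *steps*. Each step has a direction, and the exits at a state $x$ are those at $\pi(x)$. The first property below is immediate. The second follows from Lemma 2.3, because $M$ is simply connected.

**(M1)** At a state there is exactly one step in direction $j$, unless $\{j\}$ is an exit, in which case there is none. Two steps at a state, in directions $i$ and $j$, lie in a common square unless $\{i,j\}$ is an exit.

**(M2)** The exits at each state $x$ can be numbered $C_1(x),\dots,C_k(x)$ so that, for each step $xx'$ in direction $j$ and each $m$, we have $C_m(x)-j=C_m(x')-j$ and $j\notin C_m(x)\cap C_m(x')$.

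A *wall* is a class of the equivalence relation on steps generated by being opposite in a square. The steps of a wall $W$ all have the same direction, and each square contains zero or two of them. As $M$ is simply connected, every closed walk uses $W$ an even number of times. So the states split into two *sides*, and $W$ consists of the steps between them.

A state *touches* a side $h$ of $W$ if it lies in $h$ and is incident with a step of $W$. By the definition of a wall, any two states touching $h$ are joined by a walk through states touching $h$ that does not use the direction of $W$.

A *hub* is a pair $(m,R)$, where $m\in[k]$ and $R$ is a component of the subgraph of $M$ induced on $\{x:|C_m(x)|\ge2\}$.

Let $h$ be a side of a wall with direction $j$. Suppose that $j\in C_m(x)$ for some state $x$ touching $h$. By (M2) this holds for every state touching $h$, and by (M1) all these states have $|C_m|\ge2$. So they lie in $R$ for a single hub $(m,R)$, and we *attach* $h$ to this hub. Otherwise $j$ lies in no exit at any state touching $h$, and we declare $h$ *loose*.

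This defines a possibly infinite graph $G$, whose vertices are the hubs, whose edges are the walls, and whose ends are the sides. By (M2), $G$ has no loops. Each state $x$ defines an orientation $O_x$ of $G$, in which the tail of a wall is its side containing $x$. Taking a step reverses the wall of that step and no other.

**Lemma 4.1.** *Let $x$ be a state and $v=(m,R)$ a hub.*

*(i) If $x\in R$, then the out-edges of $v$ in $O_x$ correspond bijectively, through their directions, to the elements of $C_m(x)$. If $x\notin R$, then $v$ has exactly one out-edge in $O_x$.*

*(ii) The state $x$ is incident with a step of a wall $W$ if and only if $W$ is reversible in $O_x$.*

*(iii) The hub $v$ has out-degree at least two at some state. If $v$ has degree at least three, then it has out-degree at least three at some state.*

*Proof.* We begin with a claim.

**Claim.** *Let $h$ be a side containing $x$. If $h$ is loose, or if $h$ is attached to $v$ and $x\in R$, then $x$ touches $h$.*

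*Proof of Claim.* Let $W$ be the wall of $h$ and $j$ its direction. Take a walk to $x$ from a state touching $h$, staying inside $R$ in the second case. By starting after its last step in $W$, we may assume that it has no step in $W$.

Let $yy'$ be a step of the walk, in direction $i$, such that $y$ touches $h$. Then $i\ne j$. We check that $\{i,j\}$ is not an exit at $y$. In the first case, $j$ lies in no exit. In the second case, such an exit would be $C_m(y)$, and then $C_m(y')=\{j\}$ by (M2), contrary to $y'\in R$. So the two steps at $y$ lie in a square, and $y'$ touches $h$. The claim follows by induction along the walk. ◊

**(i)** Let $x\in R$. By the claim, each out-edge of $v$ has a step at $x$, whose direction lies in $C_m(x)$. Different walls give different steps, and hence different directions. Conversely, each $j\in C_m(x)$ gives a step at $x$, whose wall is an out-edge of $v$.

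Now let $x\notin R$, and take a walk to $x$ that has only its first state $y$ in $R$. By (M2), $|C_m(y)|=2$ and the first step has its direction in $C_m(y)$. This step reverses one of the two out-edges of $v$. Every step of a wall incident with $v$ meets $R$, so the later steps do not affect $v$.

**(ii)** If $x$ is incident with a step of $W$, then it touches the tail of $W$. So this tail is loose, or is attached to a hub $(m',R')$ with $x\in R'$, and $W$ is reversible by (i). The converse follows from (i) and the claim.

**(iii)** The first statement follows from (i). Suppose that $v$ has out-degree two throughout $R$. Then no step inside $R$ belongs to a wall incident with $v$, so the two out-edges are the same throughout $R$. Each side attached to $v$ is touched by a state of $R$, and is a tail at that state. So $v$ has degree two. □

In particular, each $O_x$ is sink-free and has at most $k$ hubs of out-degree greater than one. A *chain* is a class of the equivalence relation on walls generated by meeting at a hub of degree two.

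**Lemma 4.2.** *Two walls with the same direction belong to the same chain.*

*Proof.* Let $e\ne f$ be walls with the same direction. By (M1) and Lemma 4.1 (ii), they are never reversible at the same state. Choose a state $x$ at which $e$ is reversible. In $O_x$, every hub has an out-edge in $G-e$.

Suppose that $G-e$ has a directed walk $f_1,\dots,f_r=f$ in $O_x$ such that the tail of $f_1$ is loose or has at least two out-edges in $G-e$. Take a shortest one, and reverse $f_1,\dots,f_{r-1}$ in turn by steps of $M$. Every hub keeps an out-edge in $G-e$, so $e$ stays reversible. At the end $f$ is reversible too, a contradiction.

Let $T$ be the set of tails of the edges of all directed walks in $G-e$ that end with $f$. By the previous paragraph, $T$ is a nonempty set of hubs, each with exactly one out-edge in $G-e$ at $x$. Moreover, every edge of $G-e$ with its head in $T$ has its tail in $T$.

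For a state $y$, define

$$t(y):=\sum_{v\in T}\big(\text{out-degree of $v$ in $O_y$}-1\big).$$

The terms are nonnegative, and only finitely many are nonzero. We have $t(x)=1$ if the tail of $e$ in $O_x$ lies in $T$, and $t(x)=0$ otherwise.

The orientation $O_y$ arises from $O_x$ by reversing finitely many edges. Reversing an edge other than $e$ cannot increase the sum, since no such edge enters $T$ from outside in $O_x$. Reversing $e$ increases it only if $e$ enters $T$ from outside, and then $t(x)=0$. Hence $t(y)\le1$ for all $y$, and $t(y)=0$ for all $y$ if $e$ has no end in $T$.

By Lemma 4.1 (iii), every hub of $T$ has degree two, and $e$ has an end in $T$. The directed walk from this end to $f$ shows that $e$ and $f$ lie in the same chain. □

We can now prove the structure theorem.

*Proof of Theorem 1.2.* ($\Leftarrow$) Let $x$ lie in an infeasible component $K$. A point outside $K$ that is adjacent to $K$ is feasible, so the exits at $x$ are the minimal sets $I$ with $x\triangle I\notin K$. Now apply Lemmas 3.1 and 2.2.

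($\Rightarrow$) Let $K$, $M$ and $G$ be as above. For a chain $A$, let $J_A$ be the set of directions of its walls. By Lemma 4.2 these sets are pairwise disjoint, so there are finitely many chains. Coordinates lying in no $J_A$ are constant on $K$.

A chain cannot be a cycle of degree-two hubs. Indeed, one of these hubs has out-degree two at some state, and this would force a sink on the cycle. So the walls of $A$ form a finite or infinite sequence $(w_t)$, in which consecutive walls meet at a hub of degree two. An extreme end of the sequence is loose or is attached to a hub of degree at least three.

As $O_x$ is sink-free, there is an integer $p_A(x)$, the *position* of $A$, such that $w_t$ points backwards for $t\le p_A(x)$ and forwards for $t>p_A(x)$. For infinite chains this uses Lemma 4.1 (iii) and the fact that the orientations at any two states differ on finitely many walls. The candidate positions form a path $I_A$, whose edge $\{t-1,t\}$ corresponds to $w_t$. For instance, a chain $w_1,\dots,w_L$ has positions $0,\dots,L$.

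Say that $A$ *serves* a hub $v$ of degree at least three if it contains an out-edge of $v$. This means that its position is an endpoint of $I_A$ and the corresponding end of $A$ is attached to $v$. Lemma 4.1 gives the following.

> $(*)$ At every state, all hubs of degree at least three are served. The steps at the state correspond bijectively to the ways of moving one position $p_A$ to a neighbor in $I_A$ so that all these hubs remain served.

Moving $p_A$ between $t-1$ and $t$ flips the direction of $w_t$. Hence there is a walk $\gamma_A:I_A\to\{0,1\}^{J_A}$ such that the projection of $\pi(x)$ to $J_A$ is $\gamma_A(p_A(x))$ for every state $x$. Let $P_A$ be the image of $\gamma_A$.

**Claim.** *Either $A$ is finite and $\gamma_A$ is a bijection onto a snake, or $A$ is infinite in both directions and $P_A$ is a coil.*

*Proof of Claim.* Take a step $xx'$ in a wall of $A$. Every hub $v$ of degree at least three is served at $x$ by a chain other than $A$. Otherwise $A$ would serve $v$ at both $x$ and $x'$, and so would be a loop of $G$.

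By $(*)$, we can therefore move $p_A$ through all of $I_A$ while keeping the other positions as at $x$. Thus $P_A\times\{z\}\subseteq K$, where $z$ is the projection of $\pi(x)$ to the other coordinates. At each state visited, the steps with directions in $J_A$ are exactly the moves in $I_A$. By (M1), $\gamma_A$ maps the neighbors of each $p\in I_A$ bijectively onto the neighbors of $\gamma_A(p)$ in $P_A$. So $\gamma_A$ is a covering map onto the graph induced on $P_A$.

If $I_A$ has an endpoint, this graph is a path, and $\gamma_A$ is a bijection. Otherwise it is a cycle. It is not a 4-cycle, since at position $p$ the directions of $w_p$ and $w_{p+1}$ form an exit by Lemma 4.1 (i). ◊

Let $H$ have the hubs of degree at least three as vertices and the finite chains as edges, with snakes $P_A$. A loop of $H$ has at least two walls, because $G$ has no loops. Let $K'$ be the standard set formed by the constant coordinates, the coils, and $\Sigma(H,P)$. By $(*)$, we have $K\subseteq K'$, and every point of $K'$ adjacent to $K$ lies in $K$. Lemma 3.2 now gives $K=K'$. □

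## 5 Straight infeasible paths of length $n$

A path in the hypercube is *straight* if it uses no direction twice. In this section we show that a 1-resistant subset of $\{0,1\}^n$ with a straight infeasible path of length $n$ is polar. We need two classical facts about finite loopless graphs without loose ends.

**(F1)** Every such graph has an orientation in which each vertex of degree at least two has an in-edge and an out-edge. This follows from Euler's theorem.

**(F2)** If the graph is connected and has no cut vertex, and $st$ is an edge, then it has an orientation in which $s$ is the only source and $t$ is the only sink [10].

**Lemma 5.1.** *Let $G$ be a finite loopless graph, with loose ends allowed, that has at least two vertices and minimum degree at least two. Then $G$ has an orientation with a sink and a source such that reversing a suitable edge leaves no sink, and reversing a suitable edge leaves no source.*

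*Proof.* Discard the edges with two loose ends. If any loose ends remain, attach them all to a new vertex $r$, on which we impose no requirement. Call the resulting graph $G^+$.

**Case 1:** *Some block $B$ of $G^+$ has adjacent vertices $v,w\ne r$ whose edges all lie in $B$.* Orient $B$ by (F2), with source $w$ and sink $v$, and orient the remaining edges by (F1). Reversing one edge $wv$ leaves neither a sink nor a source in $G$.

Assume from now on that Case 1 does not apply. Call a block $B$ a *leaf* if it has a vertex $c$, its *base*, such that all other vertices of $B$ differ from $r$ and have all their edges in $B$. Every component of $G^+$ contains a leaf. Since $B-c$ is connected and Case 1 fails, a leaf consists of at least two parallel edges between its base and one other vertex, its *tip*. Moreover, the base is $r$ or has an edge outside the leaf.

**Case 2:** *There are two leaves, with tips $v,w$ and bases $c,c'$.* Orient the edges at $v$ towards $v$, and the edges at $w$ away from $w$. Delete $v$ and $w$, add an auxiliary edge $cc'$ if $c\ne c'$, and apply (F1). By reversing this last orientation if necessary, assume that the auxiliary edge goes from $c$ to $c'$, and then discard it.

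In $G$, the vertex $v$ is now the only sink and $w$ is the only source. Reversing an edge at $v$ leaves no sink, and reversing an edge at $w$ leaves no source.

**Case 3:** *There is exactly one leaf $B$, with tip $v$ and base $c$.* Then $G^+$ is connected. It has another block, because $G$ has at least two vertices and Case 1 fails. An end-block that is not a leaf contains $r$ as a non-cut vertex. So the block tree is a path from $B$ to such a block, and $c\ne r$.

Adding an auxiliary edge $cr$ to $G^+-v$ therefore gives a graph with no cut vertex. Orient it by (F2), with source $c$ and sink $r$. Discard the auxiliary edge, and orient $B$ towards $v$. In $G$, the only source is $c$ and the only sink is $v$. Reversing one edge of $B$ leaves neither a sink nor a source. □

**Proposition 5.2.** *If $S\subseteq\{0,1\}^n$ is 1-resistant and has a straight infeasible path of length $n$, then $S$ is polar.*

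*Proof.* Let the path join $x$ to $x^*$ in the infeasible component $K$. By Theorem 1.2, $K$ is standard, and it has no constant coordinate. Recall that points outside $K$ and adjacent to $K$ are feasible.

Suppose first that some strand $P_e$ has $m\ge3$ directions. The path projects to a path $q_0,\dots,q_m$ in $P_e$, which uses the directions $1,\dots,m$ in this order, say. If some direction $j\in J_e$ leads out of $P_e$ from both $q_0$ and $q_m$, then $x\triangle j$ and $x^*\triangle j$ are antipodal feasible points. So assume that there is no such $j$.

If $q_0$ were an endpoint of $P_e$, the directions $2,\dots,m$ would all stay in $P_e$ from $q_m$. Then $m=3$, and $q_3\triangle2=q_1\triangle3$ would be a third neighbor of $q_1$ in $P_e$. So $q_0$ is interior, and by symmetry so is $q_m$.

Hence $x\triangle1$ and $x^*\triangle m$ lie in $K$. On the other hand, neither $q_1\triangle m$ nor $q_{m-1}\triangle1$ lies in $P_e$. So $x\triangle\{1,m\}$ and $x^*\triangle\{1,m\}$ are antipodal feasible points.

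In the remaining case there are no coils, and every snake has one or two edges. Subdivide each edge of $H$ whose snake has two edges. This gives a loopless graph $G$ with $n$ edges and minimum degree at least two. We can identify $\{0,1\}^n$ with the set of orientations of $G$, so that $K$ is the set of sink-free orientations and taking the antipode reverses every edge.

If $G$ has no vertex, then $S=\emptyset$. If $G$ has one vertex, then this vertex is a sink at every feasible point, so $S$ lies in a facet. Otherwise, let $y$ be the orientation given by Lemma 5.1. Both $y$ and $y^*$ lie outside $K$ and are adjacent to $K$, so both are feasible. In every case $S$ is polar. □

## 6 Proof of Theorem 1.3

($\Leftarrow$) Let $S$ be the displayed set. Each $T_i$ is closed under antipodes and $\ell$ is odd, so the antipode of a feasible point is infeasible and conversely. In particular, $|S|=2^{n-1}$. Since $(r,\ell)\ne(0,1)$, the set $S$ lies in no facet. So it is non-polar.

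An infeasible component of $S$ is a product of a component of $T_i$ or $\overline{T_i}$ for each $i$, a single point $y$, and $\{0,1\}^m$. Each factor is standard, and products of standard sets are standard. So $S$ is 1-resistant by Theorem 1.2.

($\Rightarrow$) Let $S$ be 1-resistant and non-polar. Then $S\neq\emptyset$, and the antipode of every feasible point is infeasible. Take a longest straight infeasible path. Let $J$ be its set of directions and let $I:=[n]-J$. By Proposition 5.2, $I\ne\emptyset$.

Write points as $(x,y)\in\{0,1\}^J\times\{0,1\}^I$, and twist so that the path is $Q\times\{\mathbf 0\}$. Call $y$ even or odd according to the parity of $|y|$. The path $Q$ followed by $Q^*$ is a closed walk $\Gamma$, which uses the directions of $J$ once each and then once more in the same order.

**Claim 1.** *$|I|$ is odd, and $\Gamma\times\{y\}$ is infeasible for even $y$ and feasible for odd $y$.*

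*Proof of Claim.* Let $Q'\times\{y\}$ be any straight infeasible path with direction set $J$, and let $i\in I$. By maximality, $\{i\}$ is an exit at both ends of the path. Follow this exit along the path using Lemma 2.3. It always contains $i$. A direction $j\in J$ can enter or leave it only at the one step in direction $j$, and $j$ is absent at both ends. So the exit is $\{i\}$ throughout.

Thus $Q'\times\{y\triangle i\}$ is feasible, and therefore $Q'^*\times\{y^*\triangle i\}$ is a straight infeasible path with direction set $J$. Applying this twice shows that $Q'\times\{y\triangle i\triangle i'\}$ is infeasible for all $i,i'\in I$.

Hence $Q\times\{y\}$ is infeasible for even $y$ and feasible for odd $y$. The path $Q^*\times\{\mathbf 1\triangle i\}$ is infeasible, and $Q^*$ has the same ends as $Q$. So $\mathbf 1\triangle i$ is even, that is, $|I|$ is odd. The same argument now applies to $Q^*$. ◊

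A coil is *straight* if it uses each of its directions once and then once more in the same order.

**Claim 2.** *For even $y$, the infeasible component $K$ containing $\Gamma\times\{y\}$ has the form $K_y\times\{y\}$. Its coils are straight, and each of its snakes is a single edge.*

*Proof of Claim.* By Theorem 1.2, $K$ is standard. By Claim 1, flipping a coordinate of $I$ at any point of $\Gamma\times\{y\}$ leaves $K$. Project the closed walk $\Gamma\times\{y\}$ to a strand $P_e$.

If $|J\cap J_e|\ge2$, the projection is a cycle. Then $P_e$ equals this cycle, so it is a straight coil with $J_e\subseteq J$.

Suppose $|J\cap J_e|\le1$. The projection contains no interior point of $P_e$, since at such a point some direction of $I$ would stay in $K$. So $P_e$ is a snake, and there are two possibilities. Either $P_e$ is a single edge with direction in $J$, or $J_e\subseteq I$ and the projection is one endpoint of $P_e$. In the second case call $e$ *idle*.

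An idle edge $e$ cannot move along its snake at any point of $\Gamma\times\{y\}$. So it serves a vertex $v(e)$ that no other edge serves at any of these points. An edge of $H$ that is not idle serves each of its attached ends somewhere on the walk. Hence all edges at $v(e)$ are idle.

If there are $s$ idle edges, then the $s$ distinct vertices $v(e)$ have total degree at least $3s$ and at most $2s$. So $s=0$. Thus every strand has its directions in $J$, and the claim follows. ◊

For even $y$ and $i\in I$, the set $K_y\times\{y\triangle i\}$ is feasible, being adjacent to $K$. So $K_y^*\times\{y^*\triangle i\}$ is infeasible. It is also connected and contains $\Gamma\times\{y^*\triangle i\}$, so $K_y^*\subseteq K_{y^*\triangle i}$. Applying this twice shows that all the sets $K_y$ are equal to one set $L$, and that $L^*=L$. Thus $L\times\{y\}$ is an infeasible component for even $y$, and is feasible for odd $y$.

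**Claim 3.** *$L$ is isomorphic to a product of straight coils, sets $\overline{A_k}$ with $k\ge3$, and a hypercube.*

*Proof of Claim.* By Claim 2, $L$ is a product of straight coils and the set of sink-free orientations of a loopless graph $H$ of minimum degree at least three. Since $L^*=L$, no sink-free orientation of $H$ has a source.

Let $v$ be a vertex. A connected graph with a cycle or a loose end has a sink-free orientation. As $v$ cannot be made a source, some component $T_v$ of $H-v$ is a tree without loose ends. Every vertex of degree at most one in $T_v$ is joined to $v$ by at least two edges. Let $w$ be such a vertex.

All but at most one of the edges at $w$ go to $v$. So $v$ is the only possible vertex of degree at most one in $T_w$, and hence $T_w=\{v\}$. Thus every edge at $v$ goes to $w$, which in turn gives $T_v=\{w\}$.

The component of $H$ containing $v$ therefore consists of $k\ge3$ parallel edges, and contributes a factor isomorphic to $\overline{A_k}$. An edge with two loose ends contributes a factor $\{0,1\}$. ◊

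**Claim 4.** *Each straight coil in this product has at most four directions.*

*Proof of Claim.* Suppose that a straight coil $Z$ has $k\ge5$ directions. Identifying points with subsets of $[k]$, we may assume that $Z$ consists of the initial and final segments of $1,\dots,k$. Let $N$ be the set of points outside $Z$ that are adjacent to $Z$.

Fix an odd $y$ and a point in each of the other factors of $L$. In the resulting $k$-dimensional restriction, $Z$ is feasible. Also, $N$ is infeasible, because the antipode of each of its points lies outside the component $L\times\{y^*\}$ and is adjacent to it. As $k\ge5$, the sets

$$\{2\},\quad\{3\},\quad\{4\},\quad\{2,3\},\quad\{1,2,4\},\quad\{2,3,4\}$$

all belong to $N$, while $\emptyset$ and $\{1,2\}$ belong to $Z$.

If the point $\{2,4\}$ is infeasible, it has the intersecting exits $\{2,4\}$ and $\{1,4\}$. If it is feasible, then the point $\{2,3\}$ has the intersecting exits $\{2,3\}$ and $\{3,4\}$. Both cases contradict Lemma 2.2. ◊

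A straight coil with three directions is isomorphic to $\overline{A_3}$, and one with four directions is isomorphic to $\overline{C_8}$. So we may assume that

$$L=\overline{T_1}\times\dots\times\overline{T_r}\times\{0,1\}^m,$$

with the $T_i$ as in the theorem. Every point of $T_i$ has at least two neighbors in $\overline{T_i}$. For $x\in\{0,1\}^J$, let $t(x):=|\{i:x^i\in T_i\}|$.

**Claim 5.** *The point $(x,y)$ is feasible if and only if $t(x)+|y|$ is odd.*

*Proof of Claim.* We use induction on $t:=t(x)$. The case $t=0$ is known. Let $t\ge1$, and suppose first that $t+|y|$ is odd.

If $t=1$, then $(x,y)$ lies outside the component $L\times\{y\}$ and is adjacent to it, so it is feasible.

If $t\ge2$, choose $i\ne i'$ with $x^i\in T_i$ and $x^{i'}\in T_{i'}$. Let $a,a'$ be two directions leading from $x^i$ into $\overline{T_i}$, and let $b$ lead from $x^{i'}$ into $\overline{T_{i'}}$. By induction, flipping one of $a,a',b$ gives an infeasible point, while flipping $\{a,b\}$ or $\{a',b\}$ gives a feasible point. So $(x,y)$ is feasible, since otherwise it would have two intersecting exits.

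Finally, suppose that $t+|y|$ is even. Then $t(x^*)=t$ and $t+|y^*|$ is odd. So $(x^*,y^*)$ is feasible, and $(x,y)$ is infeasible. ◊

Thus $S$ has the required form with $\ell=|I|$. We have $(r,\ell)\ne(0,1)$ because $S$ lies in no facet. □

## 7 The max-flow min-cut property for 1-resistant sets

A set is *strictly polar* if all its restrictions, itself included, are polar. We use the following result.

**Theorem 7.1** ([4]; see [2, Theorem 8.2]). *The cuboid of a 1-resistant set has the max-flow min-cut property if and only if the set is strictly polar.*

**Theorem 7.2.** *A 1-resistant set is strictly polar if and only if it has none of $\{R_{k,1}:k\ge1\}\cup\{R_5\}$ as a restriction.*

*Proof.* The listed sets are non-polar by Theorem 1.3. Conversely, a non-polar restriction of a 1-resistant set is 1-resistant by Theorem 2.1, so it has the form given in Theorem 1.3. If $r\ge1$, fix all coordinates except those of $x^1$ and one coordinate of $y$. The result is isomorphic to $R_{k_1-1,1}$ or $R_5$. If $r=0$, then $\ell\ge3$, and fixing all coordinates except three of $y$ gives a set isomorphic to $R_{1,1}$. □

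*Proof of Theorem 1.1.* The first statement follows from Theorems 7.1 and 7.2.

Suppose that $\mathrm{cuboid}(S)$ is minimally non-packing. Then it does not have the max-flow min-cut property, so $S$ has a restriction $R\in\{R_{k,1}:k\ge1\}\cup\{R_5\}$. Restricting a coordinate deletes one element of the cuboid and contracts its partner. So $\mathrm{cuboid}(R)$ is a minor of $\mathrm{cuboid}(S)$. It does not pack, since $R$ is non-polar. Hence it is not a proper minor, and $S\cong R$. □

Let $F_1:=\{000,100,010,111\}$.

**Corollary 7.3.** *If $S$ is 1-resistant and has no $R_{1,1}$ or $F_1$ restriction, then $\mathrm{cuboid}(S)$ has the max-flow min-cut property.*

*Proof.* Each of $C_8$ and $A_k$, $k\ge3$, has a 2-dimensional restriction with exactly one point. So each of $R_5$ and $R_{k,1}$, $k\ge2$, has the restriction $\{000,101,011,111\}\cong F_1$. Now apply Theorem 1.1. □

Removing $000$ from $R_{1,1}$ or from $F_1$ gives a copy of $P_3$, so a $\pm1$-resistant set has neither as a restriction. Corollary 7.3 therefore contains the max-flow min-cut theorem of [2].
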